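# Necessary and Sufficient Step Size Conditions for IPA Stochastic Approximation in the GI/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which deterministic, nonsummable step sizes make projected stochastic approximation with infinitesimal perturbation analysis (IPA) converge w.p.1 for the GI/G/1 queue. The objective is mean system time plus a smooth cost. It is assumed convex, with a unique minimizer, on a compact convex set of stable parameters. Service times have finite variance, and their gradients grow at most linearly in the service time. Updates occur after each busy period or, for nonincreasing steps, after every $L$ customers. Two conditions together imply convergence: an explicit series condition, and a weighted strong law for squared service times. Both are also necessary if the optimum is an interior point at which the objective is differentiable, waiting is possible, and service times increase in some direction. The series alone decides convergence when the service time has a moment of order above two, or when the steps are regularly varying.

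**Key Words.** Stochastic approximation, perturbation analysis, single-server queues, step sizes, heavy tails.

## 1. Introduction

Consider a first-come first-served queue whose service times depend on a parameter $\theta$, and the problem

$$\min_{\theta\in\Theta}J(\theta)\triangleq \bar T(\theta)+C(\theta).$$

Here $\bar T$ is the mean steady-state system time and $C$ is a known cost. IPA produces gradient information $\tilde g_n$ from a single run, which can drive the projected recursion

$$\theta_{n+1}=\Pi_\Theta(\theta_n-a_n\tilde g_n).$$

Building on Suri and Zazanis (Ref. 1), Fu (Ref. 2, Theorem 4.1) proved convergence w.p.1 for scalar $\theta$, with one update per busy period. His hypotheses include $\sum a_n=\infty$, $\sum a_n^2<\infty$, consistency of IPA, continuity of $\bar T'$, and four finite moments for the number served in a busy period. Other update times were treated by Chong and Ramadge (Ref. 3), L'Ecuyer and Glynn (Ref. 4), and Tang and Chen (Ref. 5). Later work gave central limit theorems and finite-time bounds (Refs. 6–8). These papers provide sufficient conditions.

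In general stochastic approximation, square summability can be traded against noise moments. Sub-Gaussian martingale noise allows any steps with $\sum e^{-\varepsilon/a_n}<\infty$ for all $\varepsilon>0$ (Ref. 9). Noise with a $p$th moment allows nonincreasing steps with $\sum a_n^p<\infty$, and the resulting range of power-law steps is sharp over that noise class (Ref. 10). The Kushner–Clark condition and related strong laws describe the admissible noise sequences (Refs. 11–14). None of these results characterizes the steps that work for a given queue.

This paper gives such a characterization. Let $X_*$ be the service time at the optimum $\theta_*$, let $\bar F(u)=P(X_*>u)$, and define

$$\psi(x)\triangleq\max\Big\{e^{-x},\ \sup_{0<u\le x}\big(\bar F(u)/2\big)^{x/u}\Big\},\qquad x>0.$$

With $\xi_n$ denoting independent copies of $X_*^2$, our two conditions are

$$\sum_n\psi\big(\varepsilon/\sqrt{a_n}\big)<\infty\quad\text{for every }\varepsilon>0,\tag{S}$$

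$$\lim_{l\to\infty}\ \sup_{m\ge l}\ \frac{\big|\sum_{n=l}^m a_n(\xi_n-EX_*^2)\big|}{1+\sum_{n=l}^m a_n}=0\quad\text{w.p.1}.\tag{W}$$

Condition (S) has a queueing interpretation. A run of $x/u$ services longer than $u$ creates a busy period with order $x$ customers, which moves the parameter by order $a_nx^2$. Condition (W) is the Kushner–Clark condition for estimating $EX_*^2$ recursively with the same steps.

Theorem 4.1 shows that (S) and (W) imply convergence under the stability, moment and convexity assumptions (A1)–(A2) below. Under a nondegeneracy assumption (A3), convergence has probability zero if (S) fails. The same holds if (W) fails and $J$ is also differentiable at $\theta_*$. The sufficiency part contains Fu's theorem. It allows vector parameters and needs neither consistency of IPA nor differentiability of $\bar T$. To our knowledge, no necessary and sufficient condition of this kind was known for these algorithms.

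Several ingredients have precedents. Sharp tail asymptotics for busy-period areas are known for particular classes of distributions (Refs. 15–16). We need only rough bounds, but for arbitrary laws and changing parameters. We use the truncation method of Fuk and Nagaev (Ref. 17) and a counting argument of Jamison, Orey and Pruitt (Ref. 18). The supremum in $\psi$ resembles those in Latała's moment estimates (Ref. 19).

## 2. IPA for Controlled Busy Periods

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D>0$. The service times $X_i(\cdot)$ are i.i.d. nonnegative $C^1$ random functions on $\Theta$. The time between arrivals $i$ and $i+1$ is $A_i$. The $A_i$ are i.i.d. and independent of the service times. We use the following assumptions.

**(A1)** For a constant $\Lambda$, w.p.1, $|\nabla X(\theta)|\le\Lambda(1+X(\theta))$ on $\Theta$. Moreover, $\sup_\Theta EX(\theta)<EA<\infty$, and $EX(\theta)^2<\infty$ for some $\theta$.

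**(A2)** $C$ is $C^1$, and $J$ is convex with a unique minimizer $\theta_*$.

**(A3)** $\theta_*$ is interior to $\Theta$, and $P(X(\theta_*)>A)>0$. For some unit vector $e$, we have $E[e\cdot\nabla X(\theta_*)]>0$ and, w.p.1, $e\cdot\nabla X\ge0$ on a fixed neighborhood of $\theta_*$.

Assumptions (A1) and (A2) are in force throughout. Assumption (A3) is used only for necessity. The gradient bound covers location and scale parameters, and the second moment is needed for $\bar T$ to be finite. The letters $K$ and $c$ denote positive constants that may change from line to line.

Write $X_{*i}=X_i(\theta_*)$. By (A1), $\log(1+X_i)$ is $\Lambda$-Lipschitz. Hence there is a constant $K_0$ such that

$$1+X_i(\theta)+|\nabla X_i(\theta)|+|\nabla C(\theta)|\le Z_i\triangleq K_0(1+X_{*i}),\qquad\theta\in\Theta.$$

A *rule* assigns parameters $\vartheta_1,\vartheta_2,\ldots\in\Theta$ to the customers of a busy period. The first is deterministic, and $\vartheta_i$ is a measurable function of $(X_j,A_j)_{j<i}$. The number served and the IPA terms are

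$$\eta=\min\Big\{k:\sum_{i\le k}\big(X_i(\vartheta_i)-A_i\big)\le0\Big\},\qquad H_i=\sum_{j\le i}\nabla X_j(\vartheta_j)+\nabla C(\vartheta_i).\tag{1}$$

Put $G=\sum_{i\le\eta}H_i$ and $V=\sum_{i\le\eta}Z_i$. Then $\eta\le V$ and $\sum_{i\le\eta}|H_i|\le V^2$.

We begin with the properties of $\psi$. Let $\varphi=-\log\psi$ and $h(x)=\varphi(x)/x$.

**Lemma 2.1.**

(i) The function $\varphi$ is nondecreasing, $h$ is nonincreasing, and $0<h\le1$. In particular, $\psi$ is continuous. Also, $\bar F(u)\le2e^{-h(x)u}$ for $0<u\le x$.

(ii) For each integer $j\ge1$, there is a constant $K_j$ such that

$$\bar F(x)/2\le\psi(x)\le\bar F(x/j)+K_jx^{-j}.\tag{2}$$

**Proof.** We have

$$h(x)=\min\Big\{1,\ \inf_{0<u\le x}u^{-1}\log\big(2/\bar F(u)\big)\Big\}.$$

This gives all of (i) except the monotonicity of $\varphi$. For that, note that $x<u\le x'$ implies $(x'/u)\log(2/\bar F(u))\ge\log(2/\bar F(x))\ge\varphi(x)$.

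The lower bound in (2) is the term $u=x$. For the upper bound, choose $u_1\ge3$ with $\bar F(u)\le1/u$ for $u\ge u_1$. In the supremum defining $\psi$, terms with $u\ge x/j$ are at most $\bar F(x/j)$. Terms with $u\le u_1$ are at most $2^{-x/u_1}$. The others are at most $\exp(-xu^{-1}\log u)\le(j/x)^j$. $\square$

Thus $\int_0^\infty x\psi(x)\,dx<\infty$ and $\sum\psi(n)<\infty$. The next two lemmas show that $\psi$ governs long busy periods under every rule.

**Lemma 2.2.** There are $K,c$ such that, under every rule, $P(V>x)\le K\psi(cx)$ for all $x>0$.

**Proof.** By (A1), we can choose $t_0<\infty$ and $b,\mu>0$ so that

$$\Gamma_i=X_i(\vartheta_i)-\min(A_i,t_0)+bZ_i$$

has conditional mean at most $-\mu$, given the earlier inputs. We have $|\Gamma_i|\le K(1+X_{*i})$ and

$$\sum_{i\le k}\Gamma_i\ge b\sum_{i\le k}Z_i\quad(k<\eta),\qquad\sum_{i\le\eta}\Gamma_i\ge-t_0.$$

Optional stopping at $\eta\wedge k$ gives $E\eta\le t_0/\mu$.

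Fix $y>0$, and let $\lambda=\nu h(y)$, with $\nu>0$ to be chosen. We use

$$e^t\le1+t+|t|(e^{|t|}-1).\tag{3}$$

The conditional mean of $e^{\lambda\Gamma_i}1\{X_{*i}\le y\}$ is at most

$$1-\lambda\mu+\lambda KE[1+X_*;X_*>y]+\lambda KE\big[(1+X_*)\big(e^{\lambda K(1+X_*\wedge y)}-1\big)\big].$$

The first expectation tends to zero as $y\to\infty$. By Lemma 2.1, $P(h(y)(X_*\wedge y)>t)\le2e^{-t}$. The Cauchy–Schwarz inequality therefore shows that the second expectation tends to zero with $\nu$, uniformly in $y$. So, for a fixed small $\nu$ and all large $y$, the products $\prod_{i\le k\wedge\eta}e^{\lambda\Gamma_i}1\{X_{*i}\le y\}$ form a supermartingale.

Take $y=cx$, where $c\le\nu b/2$ is so small that $K_0(1+y)\le x/2$ for large $x$. If $V>x$ and $\max_{i\le\eta}X_{*i}\le y$, the supermartingale is at least $e^{\lambda bx/2}\ge e^{\varphi(y)}$ at time $\eta-1$. By the maximal inequality, this event has probability at most $\psi(y)$. Finally,

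$$P\Big(\max_{i\le\eta}X_{*i}>y\Big)\le E\eta\,\bar F(y)\le2E\eta\,\psi(y).$$

Enlarging $K$ covers bounded $x$. $\square$

From now on, $\zeta$ denotes a random variable with

$$P(\zeta>x^2)=\min\{1,K\psi(cx)\},\tag{4}$$

where $K,c$ come from Lemma 2.2. It is integrable and stochastically dominates $V^2$ under every rule.

For $\kappa\in(0,1)$, call a busy period *$x$-large* if there is an integer $m\le x$ such that

$$\eta\ge m+\kappa x,\qquad e\cdot H_i\ge\kappa x\quad(m<i\le\eta).$$

**Lemma 2.3.** Assume (A3). There are a ball $\mathcal N\subset\Theta$ centered at $\theta_*$ and constants $\kappa,c,x_0$ with the following property. Under every rule and for every $x\ge x_0$, with probability at least $c\psi(x)$ the busy period either uses a parameter outside $\mathcal N$ or is $x$-large. An $x$-large busy period with all parameters in $\mathcal N$ satisfies $e\cdot G\ge\kappa^2x^2/2$.

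**Proof.** Put $X_i^-=\inf_{\mathcal N}X_i$ and $Y_i^-=\inf_{\mathcal N}e\cdot\nabla X_i$. Choose $\mathcal N$ so small that

$$X_i^-\ge X_{*i}/2-1,\qquad Y_i^-\ge0,\qquad EY^->0,\qquad P(X^--A>b)\ge p$$

for some $b>0$ and $p\in(0,1/2]$. Let $u_0=4+8EA$ and $c_0=(\log2)/u_0$.

We first find $j\le x/4$ and an event of probability at least $\psi(x)/2$ on which $X_i^--A_i>0$ for all $i\le j$, and these $j$ differences sum to at least $c_1x$. Here $c_1>0$ is a constant and $x$ is large.

If $\psi(x)\le e^{-c_0x}$, take $j=\lfloor c_0x/\log(1/p)\rfloor$ and require $X_i^--A_i>b$ for $i\le j$. This has probability at least $p^j\ge\psi(x)$.

Otherwise, some $u\in[u_0,x]$ satisfies $(\bar F(u)/2)^{x/u}\ge\psi(x)/2$. Take $j=\lfloor x/u\rfloor$, and require $X_{*i}>u$ and $A_i\le2EA$ for $i\le j$. This has probability at least $(\bar F(u)/2)^j\ge\psi(x)/2$. Each difference is at least $u/4$, so their sum is at least $x/8$.

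Now let $k=\lfloor c_2x\rfloor$, where $c_2=\min\{1/2,c_1/(16EA)\}$. For large $x$, Markov's inequality and the weak law show that, with probability at least $1/2$,

$$\sum_{i=j+1}^{j+2k}A_i\le8kEA<c_1x,\qquad\sum_{i=j+1}^{j+k}Y_i^-\ge kEY^-/2.$$

This event is independent of the first one. Suppose that both occur and all parameters used lie in $\mathcal N$. Then $\eta>j+2k$, and $e\cdot H_i\ge kEY^-/2-\max|\nabla C|$ for $j+k<i\le\eta$. The busy period is thus $x$-large, with $m=j+k$ and a suitable fixed $\kappa$.

For the last assertion, every term satisfies $e\cdot H_i\ge-\max|\nabla C|$. Hence $e\cdot G\ge\kappa^2x^2-x\max|\nabla C|$. $\square$

The following lemma replaces the assumption that IPA is consistent. It says that $EG/E\eta$ is an approximate subgradient whenever the parameter changes little during the busy period.

**Lemma 2.4.** The function $J$ is Lipschitz. For each $\varepsilon>0$, there is $r>0$ such that every rule with $\vartheta_1=\theta$ and $\Delta\triangleq E\sum_{i\le\eta}|\vartheta_i-\theta|\le r$ satisfies

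$$(\theta'-\theta)\cdot EG\le E\eta\,\big(J(\theta')-J(\theta)\big)+\varepsilon\qquad\text{for all }\theta'\in\Theta.$$

**Proof.** For $v\in\Theta$, define

$$R_{s,i}(v)=\sum_{j=s}^iX_j(v)-\sum_{j=s}^{i-1}A_j,\qquad\Phi(v)=E\sum_{i\le\eta}\big(R_{1,i}(v)+C(v)\big).$$

Here $\eta$ is determined by the rule and does not depend on $v$. The expectation is finite, since $|R_{1,i}(v)|\le V$ for $i\le\eta$.

Run the rule afresh in each busy period of one infinite input stream. These busy periods are i.i.d. Let $s(i)$ be the first customer of the one containing $i$. On the same inputs, the queue with constant parameter $v$ has system times $T_i(v)=\max_{s\le i}R_{s,i}(v)\ge R_{s(i),i}(v)$. Taking long-run averages gives

$$\Phi(v)\le J(v)E\eta.\tag{5}$$

For the constant rule $\theta$, equality holds at $v=\theta$. This gives $J(\theta)-J(v)\le|\theta-v|E\zeta$, so $J$ is Lipschitz.

Return to a general rule. Let $\sigma(i)$ be the first customer of the busy period containing $i$ in the queue with constant parameter $\theta$. In the controlled queue, the maximum defining the system time is attained at $s(i)$. Comparing it with the term $\sigma(i)$ yields

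$$T_i(\theta)\le R_{s(i),i}(\theta)+\sum_{j=\sigma(i)}^iZ_j|\vartheta_j-\theta|+\sum_{j=s(i)}^iZ_j|\vartheta_j-\theta|.$$

For a busy period $I$ of either queue, put $V_I=\sum_{j\in I}Z_j$. For any $M$,

$$\sum_{i\in I}\sum_{j\in I,\,j\le i}Z_j|\vartheta_j-\theta|\le M^2\sum_{j\in I}|\vartheta_j-\theta|+DV_I^2\,1\{V_I>M\}.$$

The long-run average of $|\vartheta_j-\theta|$ is $\Delta/E\eta$. With $\tau(M)=E[\zeta;\zeta>M^2]$, averaging therefore gives

$$\Phi(\theta)\ge J(\theta)E\eta-2M^2\Delta-2D\tau(M)E\eta.\tag{6}$$

Let $v_t=\theta+t(\theta'-\theta)$, for $0<t\le1$. By (5), (6) and convexity,

$$\frac{\Phi(v_t)-\Phi(\theta)}t\le E\eta\,\big(J(\theta')-J(\theta)\big)+\frac{2M^2\Delta+2D\tau(M)E\eta}t.\tag{7}$$

The left side is the average, over $s\in[0,t]$, of $(\theta'-\theta)\cdot E\sum_{i\le\eta}H_i(v_s)$. Here $H_i(v)$ is (1) with every parameter replaced by $v$.

Let $\omega_j$ be the modulus of continuity of $|\nabla X_j(v)-\nabla X_j(v')|+|\nabla C(v)-\nabla C(v')|$ in $|v-v'|$. Since $\omega_j\le2Z_j$, we have $E\omega_j(t)\to0$ as $t\to0$. On the event $\{V\le M_1,\ \max_{i\le\eta}|\vartheta_i-\theta|\le tD\}$,

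$$\Big|G-\sum_{i\le\eta}H_i(v_s)\Big|\le M_1\sum_{j\le M_1}\omega_j(2tD).$$

Elsewhere this difference is at most $2V^2$. Also, $P(\max_{i\le\eta}|\vartheta_i-\theta|>tD)\le\Delta/(tD)$. Thus the left side of (7) differs from $(\theta'-\theta)\cdot EG$ by at most

$$DM_1^2E\omega_1(2tD)+2D\tau(M_1)+2M_1^2\Delta/t.$$

Recall that $E\eta$ is bounded over all rules. Choosing $M_1$, then $t$, then $M$, and finally $r$ makes the total error at most $\varepsilon$. $\square$

## 3. Step Sizes and Noise

In this section, the deterministic steps $a_n>0$ satisfy $\sum a_n=\infty$ and (S). In particular, $a_n\to0$. Given a filtration $(\mathcal F_n)$, we consider gains $\alpha_n$ of one of two types.

**(G1)** $\alpha_n=a_n$.

**(G2)** Both $(a_n)$ and $(\alpha_n)$ are nonincreasing, and $\alpha_n$ is $\mathcal F_{n-1}$-measurable. For a fixed integer $q$, w.p.1, $\alpha_n\le a_{\lceil n/q\rceil}$ for all $n$, and $\alpha_n\ge a_{qn}$ for all large $n$.

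In both cases, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For a real sequence $y$, put

$$\|y\|_\alpha\triangleq\limsup_{l\to\infty}\ \sup_{m\ge l}\ \frac{\big|\sum_{n=l}^m\alpha_ny_n\big|}{1+\sum_{n=l}^m\alpha_n}.$$

This functional is subadditive, ignores finitely many terms, and is at most $\limsup|y_n|$.

A nonnegative sequence $y$ is *$\alpha$-tame* if $\|(y-M)^+\|_\alpha\to0$ as $M\to\infty$. An integrable random variable $\xi\ge0$ is *tame* if a sequence of independent copies of it is $a$-tame w.p.1. Sums and positive multiples of tame variables are tame. So is any nonnegative variable stochastically dominated by a tame one.

We repeatedly use Lévy's form of the Borel–Cantelli lemma: w.p.1, events $E_n\in\mathcal F_n$ occur infinitely often exactly when $\sum P(E_n\mid\mathcal F_{n-1})=\infty$.

The first lemma is a standard deterministic argument.

**Lemma 3.1.** Let $u_n,f_n\ge0$, with $\inf\{f_n:u_n\ge\delta\}>0$ for every $\delta>0$. Suppose that $\varepsilon_l\to0$ and, for all large $l$ and all $m\ge l$,

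$$u_{m+1}\le u_l-\sum_{n=l}^m\alpha_nf_n+\varepsilon_l\Big(1+\sum_{n=l}^m\alpha_n\Big).$$

Then $u_n\to0$.

**Proof.** Fix $\delta$, and let $f>0$ be a lower bound for the infimum. Consider only $l$ so large that $\varepsilon_l\le\min(f/2,\delta)$ and $\alpha_l\le1$. If $u_n\ge\delta$ for all $n\ge l$, the right side tends to $-\infty$. Hence $u_l<\delta$ infinitely often. If $u_l<\delta$ and $u_n\ge\delta$ for $l<n\le m$, then $u_{m+1}\le3\delta$. Thus $\limsup u_n\le3\delta$. $\square$

We say that a variable $\chi\ge0$ *dominates* an adapted sequence $(\xi_n)$ if $P(|\xi_n|>t\mid\mathcal F_{n-1})\le P(\chi>t)$ for all $n$ and $t$. We call $\chi$ *light* if $E\chi^p<\infty$ for some $p>1$ and

$$P(\chi>x^2)\le K\psi(cx),\qquad x>0,\tag{8}$$

for some $K,c$. Bounded variables are light.

**Lemma 3.2.** Let $\chi$ dominate $(\xi_n)$, and write $m_n=E[\xi_n\mid\mathcal F_{n-1}]$. The following hold w.p.1.

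(i) If $\chi$ satisfies (8), then $\alpha_n\xi_n\to0$.

(ii) If $\chi$ is light, then $\|\xi-m\|_\alpha=0$.

(iii) If $E\chi<\infty$ and $(|\xi_n|)$ is $\alpha$-tame w.p.1, then $\|\xi-m\|_\alpha=0$.

**Proof.** Part (i) follows from (S) and the Borel–Cantelli lemma.

For (ii), (8) gives $P(\varphi(c\sqrt\chi)>t)\le Ke^{-t}$. By Hölder's inequality, there is $\nu>0$ with

$$E\big[\chi e^{\nu\varphi(c\sqrt\chi)}\big]<\infty.\tag{9}$$

Divide the indices into consecutive windows, closing a window as soon as its gains sum to at least one. Under (G1), let $\beta_k$ be the largest step in window $k$. Under (G2), let $\beta_k=a_{\lceil n_k/q\rceil}$, where $n_k$ is the first index of the window. In either case, $\beta_k$ is known when the window starts and bounds every gain in it. Moreover, $\beta_k\to0$ and $\sum_k\psi(\varepsilon/\sqrt{\beta_k})<\infty$ for every $\varepsilon>0$.

Fix $\varepsilon>0$ and put $\delta=\nu\varepsilon$. In window $k$, set

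$$y=\sqrt{\delta/\beta_k},\qquad\lambda=\varphi(cy)/\varepsilon,\qquad\tilde\xi_n=\xi_n1\{\alpha_n|\xi_n|\le\delta\}.$$

We claim that $\alpha_nt\le\delta$ implies

$$\lambda\alpha_nt\le\nu\min\{\varphi(c\sqrt t),\,ct/y\}.$$

Indeed, $\lambda\alpha_nt\le\nu\varphi(cy)\min\{1,t/y^2\}$. The second bound follows from $\varphi(x)\le x$. The first follows from the monotonicity of $\varphi$ when $t\ge y^2$, and from that of $h$ when $t<y^2$.

Inequality (3) now gives

$$E[e^{\lambda\alpha_n\tilde\xi_n}\mid\mathcal F_{n-1}]\le\exp\{\lambda\alpha_n(m_n+r(y))\},$$

where

$$r(y)=E[\chi;\chi>y^2]+E\Big[\chi\Big(e^{\nu\min\{\varphi(c\sqrt\chi),\,c\chi/y\}}-1\Big)\Big].$$

By (9), $r(y)\to0$ as $y\to\infty$.

By the maximal inequality, the conditional probability that some partial sum of $\alpha_n(\tilde\xi_n-m_n-r(y))$ in the window exceeds $\varepsilon$ is at most $e^{-\lambda\varepsilon}=\psi(cy)$. These probabilities are summable in $k$. Eventually $\tilde\xi_n=\xi_n$, by (i), and each window has total gain at most two. Apply the same argument to $-\xi_n$, and let $\varepsilon\downarrow0$. The largest absolute partial sum of $\alpha_n(\xi_n-m_n)$ in window $k$ then tends to zero. An interval $[l,m]$ meets at most $2+\sum_{n=l}^m\alpha_n$ windows, which proves (ii).

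For (iii), clip $\xi_n$ to $[-M,M]$ and apply (ii). This gives

$$\|\xi-m\|_\alpha\le\|(|\xi|-M)^+\|_\alpha+E(\chi-M)^+.$$

Let $M\to\infty$. $\square$

**Corollary 3.1.**

(i) Light variables are tame.

(ii) Condition (W) holds if and only if $X_*^2$ is tame. In that case, $\zeta$ is tame.

(iii) Condition (W) holds if $EX_*^p<\infty$ for some $p>2$, or if $(a_n)$ is regularly varying.

**Proof.** For copies of a light $\chi$, Lemma 3.2(ii) gives $\|(\chi-M)^+\|_a\le E(\chi-M)^+$. This proves (i).

If $X_*^2$ is tame, (W) follows from Lemma 3.2(iii). Conversely, assume (W) and write $(\xi_n-M)^+=\xi_n-\xi_n\wedge M$. Lemma 3.2(ii) gives $\|(\xi-M)^+\|_a\le E(X_*^2-M)^+$, so $X_*^2$ is tame.

To treat $\zeta$, use (2) with $j=4$ and the constant $c$ of (4). This gives

$$P(\zeta>t)\le K\big(P(\chi'>t)+P(\chi''>t)\big),$$

where $\chi'=(4X_*/c)^2$ and $P(\chi''>x^2)=\min\{\psi(cx),K_4(cx)^{-4}\}$. The variable $\chi''$ is light, so both variables are tame. For independent nonnegative variables with tails $p_i$ at $t$, their sum has tail at least $\frac12\min\{1,\sum p_i\}$. Hence $\zeta$ is stochastically dominated by a constant plus finitely many independent copies of $\chi'$ and $\chi''$. This proves (ii).

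If $EX_*^p<\infty$ with $p>2$, then $X_*^2$ is light by (2), and (W) follows. Now let $a_n$ be regularly varying with index $-\gamma$. If $\gamma<1$, then $a_n\ge n^{-\gamma'}$ eventually, for some $\gamma'\in(0,1)$. Conditions (S) and (2) imply $\sum\bar F(n^{\gamma'/2})<\infty$. Thus $EX_*^{2/\gamma'}<\infty$, and the previous case applies.

If $\gamma\ge1$, Potter's bound gives $a_m\le Ka_n(n/m)^{3/4}$ for $m\ge n$. Applying it from the first index $n$ with $a_nt\le1$, we obtain

$$\sum_n\min(a_n^2t^2,1)\le K\big(1+\#\{n:a_nt>1\}\big).$$

At $t=X_*^2$, the right side has finite mean, by (S) and (2). The three-series theorem shows that $\sum a_n(\xi_n-E[\xi_n;a_n\xi_n\le1])$ converges w.p.1. The truncated means tend to $EX_*^2$, so (W) holds. $\square$

The last lemma transfers tameness between independent samples and the controlled queue.

**Lemma 3.3.** Let $\xi\ge0$ be integrable, and let $y_n\in[0,\infty]$ be adapted.

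(i) If $\xi$ is tame and dominates $(y_n)$, then $(y_n)$ is $\alpha$-tame w.p.1.

(ii) If $P(y_n>t\mid\mathcal F_{n-1})\ge P(\xi>t)$ for all $n,t$, and $(y_n)$ is $\alpha$-tame with positive probability, then $\xi$ is tame.

**Proof.** Enlarge the filtration by independent uniform variables, and apply the randomized distributional transform (Ref. 20) to the conditional law of $y_n$. This represents $y_n$ as the conditional quantile of a uniform variable independent of the past. Apply the quantile function of $\xi$ to the same uniform variable. We obtain adapted copies $\xi_n$, each independent of the past, with $y_n\le\xi_n$ in case (i) and $y_n\ge\xi_n$ in case (ii).

It remains to show that $(\xi_n)$ is $\alpha$-tame with probability one if $\xi$ is tame, and with probability zero otherwise. Under (G1), this is Kolmogorov's zero–one law. Assume (G2). For a positive nonincreasing sequence $\beta\to0$, define

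$$[\xi]_\beta=\limsup_{l\to\infty}\ \sup_{m\ge l}\ \frac{\sum_{n=l}^m\xi_n}{m-l+1+1/\beta_m}.$$

We claim that, for predictable $\beta$, w.p.1,

$$[\xi]_\beta\le4\|\xi\|_\beta,\qquad\|\xi\|_\beta\le6[\xi]_\beta+E\xi.\tag{10}$$

Let level $j$ consist of the indices with $2^{-j-1}<\beta_n\le2^{-j}$. Take $l$ large, and suppose that $[l,m]$ contains $k_j$ indices of level $j$, with total gain $t_j$.

If $v>\|\xi\|_\beta$, the sum of $\xi_n$ over these indices is at most $2v(2^j+k_j)$. Summing over the levels, which satisfy $2^j\le1/\beta_m$, gives the first inequality.

If $v>[\xi]_\beta$, the sum of $\beta_n\xi_n$ over these indices is at most $2v(t_j+1)$. Call the first $2^j$ indices of level $j\ge0$ *early*. Except in the first level met by $[l,m]$, the presence of a non-early index forces $t_j\ge1/2$. Levels containing such indices therefore contribute at most $2v+6v\sum_{n=l}^m\beta_n$.

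All remaining indices are early. Being early is predictable, and

$$\sum_{n\text{ early}}E[\min(\beta_n^2\xi_n^2,1)\mid\mathcal F_{n-1}]\le\sum_{j\ge0}2^jE\min(4^{-j}\xi^2,1)\le4E\xi.$$

Lévy's lemma and the $L^2$ martingale theorem show that

$$\sum_{n\text{ early}}\beta_n\big(\xi_n-E[\xi_n1\{\beta_n\xi_n\le1\}\mid\mathcal F_{n-1}]\big)$$

converges. So the early indices contribute at most $o(1)+E\xi\sum_{n=l}^m\beta_n$. This proves (10).

The quantity $[\xi]_\beta$ is nondecreasing in $\beta$, and is w.p.1 constant when $\beta$ is deterministic. For deterministic nonincreasing $\beta,\beta'$ with $\beta_{qn}\le\beta'_n$, splitting the indices into residue classes modulo $q$ gives $[\xi]_\beta\le q[\xi]_{\beta'}$. Apply this to the two deterministic bounds in (G2). We get $q^{-1}[\xi]_a\le[\xi]_\alpha\le q[\xi]_a$. By (10),

$$\|\xi\|_\alpha\le24q\|\xi\|_a+E\xi,\qquad\|\xi\|_a\le24q\|\xi\|_\alpha+E\xi.$$

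Replace $\xi$ by $(\xi-M)^+$ and let $M\to\infty$. $\square$

## 4. GI/G/1 Convergence Theorem

Start with an empty queue and any $\theta_1\in\Theta$. Divide the customers into consecutive blocks $B_1,B_2,\ldots$, and serve block $k$ with parameter $\theta_k$. The algorithm is

$$\theta_{k+1}=\Pi_\Theta\Big(\theta_k-a_k\sum_{i\in B_k}H_i\Big),\tag{11}$$

where $\Pi_\Theta$ is Euclidean projection. Each $H_i$ is computed by (1) within the busy period containing customer $i$. We consider two schemes.

**Scheme B.** The blocks are the busy periods, and the deterministic steps $a_k>0$ are arbitrary. For $d=1$, this is Fu's algorithm.

**Scheme L.** Each block has $L\ge1$ customers, and the deterministic steps $a_k>0$ are nonincreasing.

Let $I_n$ be the set of customers in the $n$th busy period, and let $s_n$ be its first customer. Write $\eta_n,V_n,G_n$ for the corresponding quantities of Section 2. Let $\mathcal F_n$ be generated by the inputs of the first $n$ busy periods. Denote by $\vartheta_i$ and $\gamma_i$ the parameter and the step size of the block containing customer $i$. Put

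$$\hat\theta_n=\vartheta_{s_n},\qquad\alpha_n=\gamma_{s_n},\qquad g_n=E[G_n\mid\mathcal F_{n-1}],\qquad\bar\eta_n=E[\eta_n\mid\mathcal F_{n-1}].$$

Given $\mathcal F_{n-1}$, the $n$th busy period is run under a rule. Hence $\zeta$ dominates $(V_n^2)$ and $1\le\bar\eta_n\le K$. By the martingale strong law, there is a fixed integer $q$ such that, w.p.1,

$$n\le s_n\le qn\quad\text{for all large }n.\tag{12}$$

The gains satisfy (G1) in Scheme B. Taking $q\ge L$, they satisfy (G2) in Scheme L.

**Lemma 4.1.** Assume $\sum a_n=\infty$ and (S). The following hold w.p.1.

(i) The quantities $w_k=a_k\sum_{i\in B_k}|H_i|$ and $\rho_n=\max_{i\in I_n}|\vartheta_i-\hat\theta_n|$ tend to zero.

(ii) $\sum_n\sum_{i\in I_n}|\alpha_n-\gamma_i|\,|H_i|<\infty$.

(iii) There are $\varepsilon_n\to0$ such that, for all $\theta'\in\Theta$,

$$(\theta'-\hat\theta_n)\cdot g_n\le\bar\eta_n\big(J(\theta')-J(\hat\theta_n)\big)+\varepsilon_n.$$

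**Proof.** Lemma 3.2(i) gives $\alpha_nV_n^2\to0$. In Scheme B, this and Lemma 2.4 prove everything. Consider Scheme L.

We have $\sum_{i\in I_n}\gamma_i|H_i|\le\alpha_nV_n^2$, and a block meets at most $L$ busy periods. Thus $w_k\to0$. If $B_k$ contains $s_n$, then $\rho_n\le w_k+\alpha_nV_n^2$. This proves (i).

Let $n(i)$ be the busy period containing customer $i$. The sum in (ii) is at most

$$\sum_n(\alpha_n-\alpha_{n+1})V_n^2=\sum_i(\gamma_i-\gamma_{i+1})V_{n(i)}^2.$$

For large $i$, we have $V_{n(i)}\le\alpha_{n(i)}^{-1/2}\le\gamma_i^{-1/2}$. Decomposing according to the first customer of busy period $n(i)$ gives

$$EV_{n(i)}\le\sum_{k\ge0}E\big[\sqrt\zeta;\sqrt\zeta>k\big]\le E\big[\zeta+\sqrt\zeta\big].$$

Since $\sum_i(\gamma_i-\gamma_{i+1})\gamma_i^{-1/2}\le2\sqrt{\gamma_1}$, the series $\sum_i(\gamma_i-\gamma_{i+1})\gamma_i^{-1/2}V_{n(i)}$ has finite mean. This proves (ii).

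By (i) and Lévy's lemma, $P(\rho_n>r\mid\mathcal F_{n-1})\to0$ for every $r>0$. The Cauchy–Schwarz inequality gives

$$E\Big[\sum_{i\in I_n}|\vartheta_i-\hat\theta_n|\ \Big|\ \mathcal F_{n-1}\Big]\le Kr+KP(\rho_n>r\mid\mathcal F_{n-1})^{1/2}.$$

The left side therefore tends to zero, and Lemma 2.4 gives (iii). $\square$

We can now state the main result.

**Theorem 4.1.** Assume (A1), (A2) and $\sum a_n=\infty$. For Scheme B or Scheme L, and for every initial parameter, the following hold.

(i) If (S) and (W) hold, then $\theta_n\to\theta_*$ w.p.1.

(ii) If (A3) holds and (S) fails, then $P(\theta_n\to\theta_*)=0$.

(iii) If (A3) holds, $J$ is differentiable at $\theta_*$, and (W) fails, then $P(\theta_n\to\theta_*)=0$.

Thus, under (A3) and differentiability at $\theta_*$, conditions (S) and (W) together are necessary and sufficient for convergence w.p.1.

**Proof.** Below, $o(1)$ denotes a quantity that tends to zero w.p.1 as $l\to\infty$, uniformly in $m\ge l$.

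*Part (i).* By Corollary 3.1(ii) and Lemma 3.3(i), the sequence $(V_n^2)$ is $\alpha$-tame. In particular, $\|V^2\|_\alpha<\infty$. Projection is nonexpansive, so

$$|\theta_{k+1}-\theta_*|^2\le|\theta_k-\theta_*|^2-2\sum_{i\in B_k}\gamma_i(\vartheta_i-\theta_*)\cdot H_i+w_k^2.$$

Sum from the block containing $s_l$ to the block preceding the one containing $s_{m+1}$. These blocks cover $I_l\cup\cdots\cup I_m$, up to parts of two blocks whose contribution is $o(1)$. The terms $w_k^2$ sum to $o(1)(1+\sum_{n=l}^m\alpha_nV_n^2)$. For $i\in I_n$, replace $\vartheta_i$ by $\hat\theta_n$ and $\gamma_i$ by $\alpha_n$, using Lemma 4.1(i)–(ii). With $u_n=|\hat\theta_n-\theta_*|^2$, we obtain

$$u_{m+1}\le u_l-2\sum_{n=l}^m\alpha_n(\hat\theta_n-\theta_*)\cdot G_n+o(1)\Big(1+\sum_{n=l}^m\alpha_nV_n^2\Big).$$

Since $\|V^2\|_\alpha<\infty$, the last term is $o(1)(1+\sum_{n=l}^m\alpha_n)$. Since $|(\hat\theta_n-\theta_*)\cdot G_n|\le DV_n^2$, Lemma 3.2(iii) allows us to replace $G_n$ by $g_n$ with an error of the same form. Lemma 4.1(iii) gives

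$$(\hat\theta_n-\theta_*)\cdot g_n\ge J(\hat\theta_n)-J(\theta_*)-\varepsilon_n.$$

The function $J$ is continuous and has a unique minimizer on the compact set $\Theta$. So Lemma 3.1 applies with $f_n=2(J(\hat\theta_n)-J(\theta_*))$, and $\hat\theta_n\to\theta_*$. As $\rho_n\to0$, all the iterates converge to $\theta_*$.

*Part (ii).* Let $\Omega_0=\{\theta_n\to\theta_*\}$. On $\Omega_0$, all parameters eventually lie in $\mathcal N$. The projection is also eventually inactive, because $\theta_*$ is interior.

Choose $\varepsilon$ for which the series in (S) diverges. Put $b_n=a_n$ in Scheme B and $b_n=a_{3qn}$ in Scheme L. Let $x_n=\max\{x_0,\varepsilon/\sqrt{b_n}\}$, where $x_0$ is at least the constant in Lemma 2.3. Then $\sum\psi(x_n)=\infty$; in Scheme L, this uses monotonicity of the steps. Since $\sum\psi(n)<\infty$, the sum over indices with $x_n\le n$ also diverges.

By Lemma 2.3 and Lévy's lemma, almost surely on $\Omega_0$, busy period $n$ is $x_n$-large for infinitely many $n$ with $x_n\le n$. In Scheme B, each sufficiently late such busy period gives

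$$|\theta_{n+1}-\theta_n|\ge a_n\kappa^2x_n^2/2\ge\kappa^2\varepsilon^2/2.$$

In Scheme L, it contains $\lfloor\kappa x_n\rfloor$ consecutive customers with $e\cdot H_i\ge\kappa x_n$. By (12), their indices are at most $s_n+2x_n\le3qn$, so their steps are at least $b_n$. All but at most $2L$ of them fill consecutive complete blocks. If $x_0$ is large enough, these blocks move the parameter by at least

$$b_n(\kappa x_n-2L-1)\kappa x_n\ge\kappa^2\varepsilon^2/2.$$

Both conclusions contradict convergence. Hence $P(\Omega_0)=0$.

*Part (iii).* By part (ii), we may assume (S). Suppose that $P(\Omega_0)>0$. We show that (W) holds.

Put $Y_n=e\cdot G_n$. On $\Omega_0$, the projection is eventually inactive. Summing (11) and using Lemma 4.1(i)–(ii) gives

$$\sum_{n=l}^m\alpha_nY_n=e\cdot(\hat\theta_l-\hat\theta_{m+1})+o(1)=o(1).\tag{13}$$

Apply Lemma 4.1(iii) with $\theta'=\hat\theta_n-te$, for small $t>0$. On $\Omega_0$,

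$$\limsup_n\,(-e\cdot g_n)\le K\big(J(\theta_*-te)-J(\theta_*)\big)/t.$$

Since $\nabla J(\theta_*)=0$, letting $t\downarrow0$ gives $\liminf e\cdot g_n\ge0$.

Let $K_C=\max|\nabla C|$ and $Y_n'=\max\{Y_n,-K_C\eta_n\}$. By (A3), $Y_n'=Y_n$ for all large $n$ on $\Omega_0$. For $M>0$, the sequence $(Y_n'\wedge M)$ is dominated by $M+K_C\sqrt\zeta$, which is light. Thus Lemma 3.2(ii) applies to it. Its conditional means satisfy

$$E[Y_n'\wedge M\mid\mathcal F_{n-1}]\ge e\cdot g_n-E(\zeta-M)^+.$$

Eventually, $(Y_n-M)^+=Y_n-Y_n'\wedge M$ on $\Omega_0$. Combining these facts with (13), we find

$$\|(Y-M)^+\|_\alpha\le E(\zeta-M)^+\qquad\text{almost surely on }\Omega_0.$$

Define $y_n=Y_n^+$ if busy period $n$ uses only parameters in $\mathcal N$, and $y_n=\infty$ otherwise. We have shown that $(y_n)$ is $\alpha$-tame almost surely on $\Omega_0$. By Lemma 2.3 and (2), for a fixed integer $k$,

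$$P(y_n>\kappa^2x^2/4\mid\mathcal F_{n-1})\ge\bar F(x)/k,\qquad x\ge x_0.$$

Let $U$ be uniform on $\{1,\ldots,k\}$ and independent of $X_*$. Lemma 3.3(ii) shows that

$$(\kappa^2/4)\,X_*^2\,1\{X_*>x_0,\ U=j\}$$

is tame for each $j$. Summing over $j$ shows that $X_*^2$ is tame. Corollary 3.1(ii) now gives (W). $\square$

Part (i) contains Theorem 4.1 of Ref. 2. The proof there uses a constant bound on $dX/d\theta$, which gives the gradient bound in (A1). With constant parameter $\theta_*$, we have $P(\eta>k)\ge\bar F(2kEA)/2$. Hence Fu's fourth-moment hypothesis implies $EX_*^4<\infty$. Then $\psi(x)\le Kx^{-4}$ by (2), so $\sum a_n^2<\infty$ implies (S). Condition (W) follows from Corollary 3.1(iii).

That corollary also reduces the criterion to a single series in most applications.

**Corollary 4.1.** Assume (A1)–(A3) and $\sum a_n=\infty$. Suppose that $EX_*^p<\infty$ for some $p>2$, or that $(a_n)$ is regularly varying. In either scheme, $P(\theta_n\to\theta_*)$ equals one if (S) holds and zero otherwise. No differentiability of $J$ is required.

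**Corollary 4.2.** Assume (A1)–(A3), and let the steps be nonincreasing and nonsummable. The following hold in either scheme.

(i) For $a_n=an^{-\gamma}$ with $0<\gamma\le1$, convergence w.p.1 is equivalent to $EX_*^{2/\gamma}<\infty$.

(ii) If $Ee^{tX_*}<\infty$ for some $t>0$, it is equivalent to $a_n(\log n)^2\to0$.

(iii) If $cx^\beta\le-\log\bar F(x)\le Kx^\beta$ for large $x$, with $0<\beta<1$, it is equivalent to $a_n(\log n)^{2/\beta}\to0$.

**Proof.** Corollary 4.1 applies in each case. For (i), use (2) with $j>2/\gamma$. In (iii), and in (ii) with $\beta=1$, the formula for $h$ shows that $\varphi(x)$ lies between two positive multiples of $x^\beta$ for large $x$. Thus (S) says that $\sum\exp(-\varepsilon a_n^{-\beta/2})<\infty$ for every $\varepsilon>0$. For nonincreasing steps, this is equivalent to $a_n^{\beta/2}\log n\to0$. $\square$

We close with two examples showing that neither condition can be simplified in the obvious way. Both use $X(\theta)=\theta S$ on $\Theta=[1/2,2]$, Poisson arrivals with rate below $1/(2ES)$, and $C(\theta)=\bar T'(1)/\theta$. By the Pollaczek–Khinchine formula, $J$ is smooth and strictly convex, with $\theta_*=1$. Assumptions (A1)–(A3) hold. Any probability not assigned below is placed at $S=1$.

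**Example 4.1.** This example shows that $\psi(x)$ cannot be replaced by $\max\{e^{-x},\bar F(x)\}$. Let $x_1=4$, $x_{k+1}=x_k^{2k}$, and $P(S=x_k)=x_k^{-4}$. In stage $k$, use the step $(kx_k)^{-2}$ for $x_k^{5k}$ consecutive updates.

Then $ES^3<\infty$ and $a_n(\log n)^2\to0$. Also, $\sum P(a_nS^2>\varepsilon)<\infty$ for every $\varepsilon>0$, because $P(S>x_k)\le2x_k^{-8k}$. However,

$$\psi(kx_k/2)\ge(x_k^{-4}/2)^k\ge x_k^{-5k}.$$

So (S) fails, and convergence has probability zero.

**Example 4.2.** This example shows that (W) cannot be omitted. Let $x_k=k2^{3^k}$ and $P(S=x_k)=2^{-k}x_k^{-2}$, so that $ES^2<\infty$. In stage $k$, use the step $1/(kx_k^2)$ for $x_k^3$ consecutive updates. Since $P(S>x_k)\le x_k^{-4}$, inequality (2) gives $\psi(\varepsilon\sqrt k\,x_k)\le Kx_k^{-4}$ for large $k$. Hence (S) holds.

Divide stage $k$ into $x_k$ groups of $x_k^2$ indices. Each group has total gain $1/k$. With probability at least $\frac12(k2^k)^{-k}$, a group contains $k$ samples equal to $x_k$. On that event, $\sum a_n(S_n^2-ES^2)\ge1-ES^2/k$ over the group. The groups are independent, and $x_k(k2^k)^{-k}\to\infty$, so this happens infinitely often w.p.1. Thus (W) fails, and convergence again has probability zero.

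## 5. Conclusions

Under (A1)–(A3) and differentiability at the optimum, convergence of the IPA algorithm is decided by (S) and (W). These conditions involve only the steps and the service time law at the optimum. For nonincreasing steps, updating after every customer and updating after every busy period therefore succeed for exactly the same sequences.

Some restrictions remain. As in Ref. 2, the iterates are projected onto a known compact set of stable parameters. Fixed-length updates are treated only for nonincreasing steps. Finally, we have not proved that (W) is necessary when $J$ has a kink at $\theta_*$. By Corollary 4.1, this last question arises only when the service time has no moment of order above two and the steps are not regularly varying.

## References

1. SURI, R., and ZAZANIS, M. A., *Perturbation Analysis Gives Strongly Consistent Sensitivity Estimates for the M/G/1 Queue*, Management Science, Vol. 34, pp. 39–64, 1988.
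2. FU, M. C., *Convergence of a Stochastic Approximation Algorithm for the GI/G/1 Queue Using Infinitesimal Perturbation Analysis*, Journal of Optimization Theory and Applications, Vol. 65, pp. 149–160, 1990.
3. CHONG, E. K. P., and RAMADGE, P. J., *Optimization of Queues Using an Infinitesimal Perturbation Analysis-Based Stochastic Algorithm with General Update Times*, SIAM Journal on Control and Optimization, Vol. 31, pp. 698–732, 1993.
4. L'ECUYER, P., and GLYNN, P. W., *Stochastic Optimization by Simulation: Convergence Proofs for the GI/G/1 Queue in Steady-State*, Management Science, Vol. 40, pp. 1562–1578, 1994.
5. TANG, Q. Y., and CHEN, H. F., *Convergence of Perturbation Analysis Based Optimization Algorithm with Fixed Number of Customers Period*, Discrete Event Dynamic Systems, Vol. 4, pp. 359–375, 1994.
6. TANG, Q. Y., L'ECUYER, P., and CHEN, H. F., *Central Limit Theorems for Stochastic Optimization Algorithms Using Infinitesimal Perturbation Analysis*, Discrete Event Dynamic Systems, Vol. 10, pp. 5–32, 2000.
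7. CHE, E., DONG, J., and TONG, X. T., *Stochastic Gradient Descent with Adaptive Data*, arXiv:2410.01195, 2024.
8. LI, X., LIANG, J., CHEN, X., and ZHANG, Z., *Convergence and Inference of Stream SGD, with Applications to Queueing Systems and Inventory Control*, arXiv:2309.09545, revised 2025.
9. BENAÏM, M., *Dynamics of Stochastic Approximation Algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics, Vol. 1709, pp. 1–68, 1999.
10. NGUYEN, H. H., NGUYEN, Q., NGUYEN, A. D., and MAGULURI, S. T., *Almost Sure Convergence of Nonlinear Stochastic Approximation: An Interplay of Noise and Step Size*, arXiv:2602.10580, 2026.
11. KUSHNER, H. J., and CLARK, D. S., *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.
12. WANG, I. J., CHONG, E. K. P., and KULKARNI, S. R., *Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms*, Advances in Applied Probability, Vol. 28, pp. 784–801, 1996.
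13. WANG, I. J., CHONG, E. K. P., and KULKARNI, S. R., *Weighted Averaging and Stochastic Approximation*, Mathematics of Control, Signals, and Systems, Vol. 10, pp. 41–60, 1997.
14. KARANDIKAR, R. L., RAO, B. V., and VIDYASAGAR, M., *Revisiting Stochastic Approximation and Stochastic Gradient Descent*, arXiv:2505.11343, 2025.
15. DUFFY, K. R., and MEYN, S. P., *Large Deviation Asymptotics for Busy Periods*, arXiv:1112.1815, 2011.
16. DENISOV, D., PERFILEV, E., and WACHTEL, V., *Tail Asymptotics for the Area under the Excursion of a Random Walk with Heavy-Tailed Increments*, arXiv:1907.01280, 2019.
17. FUK, D. K., and NAGAEV, S. V., *Probability Inequalities for Sums of Independent Random Variables*, Theory of Probability and Its Applications, Vol. 16, pp. 643–660, 1971.
18. JAMISON, B., OREY, S., and PRUITT, W., *Convergence of Weighted Averages of Independent Random Variables*, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete, Vol. 4, pp. 40–44, 1965.
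19. LATAŁA, R., *Estimation of Moments of Sums of Independent Real Random Variables*, Annals of Probability, Vol. 25, pp. 1502–1513, 1997.
20. RÜSCHENDORF, L., *On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process*, Journal of Statistical Planning and Inference, Vol. 139, pp. 3921–3927, 2009.
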